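# A Short Proof of the Risk Bound for Learning with Polyhedral Outer Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Martins, Smith and Xing (2009) bounded the risk of a max-margin learner that chooses at random between exact and LP relaxed inference. Their argument combines a regret bound with two concentration theorems, one for the sample and one for the learner's coin flips. We prove the same bound, with the same constants, from first principles. Each coin flip is added to the loss of its round, so that a single elementary lower-tail estimate handles both sources of randomness. We also show that it is enough to bound the loss at the models that the algorithm can reach.

## 1. Introduction

Training a structured classifier calls for solving a combinatorial problem at every example. In parsing, as in many other tasks, this problem is an integer linear program, and it is often replaced by its LP relaxation. One would like to know how much accuracy this replacement costs.

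Kulesza and Pereira (2007) and Finley and Joachims (2008) gave guarantees in terms of the relaxed problem, and Meshi et al. (2016) later studied why relaxed training tends to produce integral solutions. A comparison with the *exact* empirical risk is due to Martins et al. (2009, Prop. 5), and is the subject of this paper.

The only earlier proof that we know is their sketch. It bounds the approximation gap geometrically and then draws on three outside results. These are the regret bound of Ratliff et al. (2006), the online-to-batch theorem of Cesa-Bianchi et al. (2004), and Hoeffding's (1963) inequality for the coin flips. The online-to-batch step rests in turn on the Hoeffding–Azuma inequality, as it does in the textbook account of Orabona (2019).

Our contributions are the following:

- We merge the two probabilistic steps. The deviation to be controlled is the lower tail of one sum of nonnegative terms. It depends on the competing model only through a scalar, and is affine in that scalar. The inequality $e^{-x}\le 1-x+x^2/2$ and Markov's inequality then give exactly the original constant. No regret or concentration theorem is invoked.
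- The original statement names a bound on the loss at the iterates, while its proof also applies that bound to the competing model. As a complement, we show that a bound at all reachable iterates suffices.

Several ingredients are known, and we write them out in full. The rounding argument in Lemma 1 is that of Martins et al. (2009). Lemma 2 is the telescoping argument of Hazan et al. (2007), and the averaging step (3) follows Cesa-Bianchi et al. (2004). The use of the quadratic bound on $e^{-x}$ for lower tails comes from Maurer (2003).

Sec. 2 fixes the notation and Sec. 3 proves the bound. Sec. 4 contains the complement, which Sec. 3 does not need. Sec. 5 concludes.

## 2. Structured Classification and Outer Polytopes

Outputs are identified with the vertices $V(\mathcal Z)\subseteq\{0,1\}^n$ of a polytope $\mathcal Z$. The relaxation uses an **outer polytope** $\bar{\mathcal Z}$ with $\mathcal Z\subseteq\bar{\mathcal Z}\subseteq[0,1]^n$. Let $L\ge0$ be such that each point of $\bar{\mathcal Z}\setminus\mathcal Z$ is within $\ell_1$-distance $L$ of a vertex of $\mathcal Z$. The polytopes may vary with the input, provided that one $L$ serves for all of them.

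An input $x$ has a feature matrix $\mathbf F$ whose columns satisfy $\|\mathbf f_r(x)\|_\infty\le1$ and $\|\mathbf f_r(x)\|_1\le N_f$. Hence $\|\mathbf f_r(x)\|\le\sqrt{N_f}$, where $\|\cdot\|$ is the Euclidean norm. A weight vector $\mathbf w$ predicts $h_{\mathbf w}(x)\triangleq\arg\max_{\mathbf z\in V(\mathcal Z)}\mathbf w^\top\mathbf F\mathbf z$, and errors are measured by the Hamming loss $\ell(\mathbf z';\mathbf z)\triangleq\|\mathbf z'-\mathbf z\|_1$. Ties are always broken by a fixed measurable rule.

The examples $(x_t,\mathbf z_t)$, $t=1,\dots,m$, are independent copies of a pair $(X,Y)$. Define

$$
\hat\ell(\mathbf z';\mathbf z_t,\mathbf w)\triangleq\mathbf w^\top\mathbf F_t(\mathbf z'-\mathbf z_t)+\ell(\mathbf z';\mathbf z_t),
\qquad
r_t(\mathbf w)\triangleq\max_{\mathbf z'\in\mathcal Z}\hat\ell(\mathbf z';\mathbf z_t,\mathbf w).
\tag{1}
$$

Given $\lambda>0$ and a nonempty closed convex set $\mathcal W\subseteq\mathbb R^d$, exact max-margin learning minimizes over $\mathcal W$ the objective

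$$
J(\mathbf w)\triangleq\frac1m\sum_{t=1}^m r_t(\mathbf w)+\frac\lambda2\|\mathbf w\|^2 .
\tag{2}
$$

Each $r_t$ is convex, being a maximum of affine functions. Taking $\mathbf z'=h_{\mathbf w}(x_t)$ in (1) shows that $r_t(\mathbf w)\ge\ell(h_{\mathbf w}(x_t);\mathbf z_t)\ge0$. For fixed $\mathbf w$, put $R(\mathbf w)\triangleq\mathbb E\,r_1(\mathbf w)$. Then the average $\hat{\mathbf w}$ of any $\mathbf w_1,\dots,\mathbf w_m$ satisfies

$$
\mathbb E\,\ell(h_{\hat{\mathbf w}}(X);Y)\le R(\hat{\mathbf w})\le\frac1m\sum_{t=1}^mR(\mathbf w_t),
\tag{3}
$$

where the expectation is over a fresh example.

## 3. Learning with Exact and Relaxed Inference

### 3.1. The Approximation Gap

The **approximation gap** of $\mathbf w$ on the sample is

$$
\Delta(\mathbf w)\triangleq\max_{t\le m}\Big(\max_{\bar{\mathbf z}\in\bar{\mathcal Z}}\hat\ell(\bar{\mathbf z};\mathbf z_t,\mathbf w)-r_t(\mathbf w)\Big)\ge0 .
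\tag{4}
$$

**Lemma 1** *For every $\mathbf w$, we have $\Delta(\mathbf w)\le(1+\|\mathbf w\|\sqrt{N_f})L$.*

*Proof:* The entries of $\mathbf F_t^\top\mathbf w$ are at most $\|\mathbf w\|\sqrt{N_f}$ in absolute value, by Cauchy–Schwarz. So $\hat\ell(\cdot;\mathbf z_t,\mathbf w)$ is $(1+\|\mathbf w\|\sqrt{N_f})$-Lipschitz in the $\ell_1$-norm. Every point of $\bar{\mathcal Z}$ is within distance $L$ of a point of $\mathcal Z$, where this function is at most $r_t(\mathbf w)$. □

### 3.2. The Online Algorithm

In round $t$, the learner uses relaxed inference with probability $\eta_t\in[0,1]$, and its learning rate is $1/(\lambda t)$.

> **Algorithm 1** (Martins et al., 2009)
>
> Set $\mathbf w_1=\mathbf 0$. For $t=1,\dots,m$:
>
> 1. Draw $\sigma_t\sim\mathrm{Bernoulli}(\eta_t)$, independently of the data and the other coins.
> 2. Let $\hat{\mathbf z}_t$ maximize $\hat\ell(\cdot;\mathbf z_t,\mathbf w_t)$ over $\bar{\mathcal Z}$ if $\sigma_t=1$, and over $\mathcal Z$ if $\sigma_t=0$.
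> 3. Set $\mathbf g_t=\lambda\mathbf w_t+\mathbf F_t(\hat{\mathbf z}_t-\mathbf z_t)$ and $\mathbf w_{t+1}=\mathrm{Proj}_{\mathcal W}\big(\mathbf w_t-\mathbf g_t/(\lambda t)\big)$.
>
> Output $\hat{\mathbf w}=\frac1m\sum_{t=1}^m\mathbf w_t$.

The next lemma is deterministic: it holds for any sequence of examples and coins. Write $\rho_T\triangleq G^2(1+\ln T)/(2\lambda T)$.

**Lemma 2** *If $\|\mathbf g_t\|\le G$ for $t\le T$, then for every $\mathbf w\in\mathcal W$,*

$$
\frac1T\sum_{t=1}^T\Big(r_t(\mathbf w_t)+\frac\lambda2\|\mathbf w_t\|^2\Big)
\le\frac1T\sum_{t=1}^T\hat\ell(\hat{\mathbf z}_t;\mathbf z_t,\mathbf w)+\frac\lambda2\|\mathbf w\|^2+\rho_T .
\tag{5}
$$

*Proof:* Let $d_t\triangleq\|\mathbf w_t-\mathbf w\|^2$. Projection onto $\mathcal W$ does not increase the distance to $\mathbf w$, so

$$
d_{t+1}\le d_t-\frac{2}{\lambda t}\,\mathbf g_t^\top(\mathbf w_t-\mathbf w)+\frac{G^2}{\lambda^2t^2}.
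$$

The quadratic $q_t(\mathbf u)\triangleq\hat\ell(\hat{\mathbf z}_t;\mathbf z_t,\mathbf u)+\frac\lambda2\|\mathbf u\|^2$ has gradient $\mathbf g_t$ at $\mathbf w_t$. Therefore

$$
q_t(\mathbf w_t)-q_t(\mathbf w)=\mathbf g_t^\top(\mathbf w_t-\mathbf w)-\frac\lambda2d_t
\le\frac\lambda2\big((t-1)d_t-t\,d_{t+1}\big)+\frac{G^2}{2\lambda t}.
$$

Summed over $t\le T$, the right side telescopes to at most $T\rho_T$. Finally, $r_t(\mathbf w_t)\le\hat\ell(\hat{\mathbf z}_t;\mathbf z_t,\mathbf w_t)$, because $\hat{\mathbf z}_t$ is a maximizer over a set containing $\mathcal Z$. □

### 3.3. The Generalization Bound

The hypothesis of Martins et al. (2009) is

$$
\hat\ell(\cdot;\mathbf z_t,\mathbf w_t)\le\Lambda\ \text{ on }\bar{\mathcal Z},
\qquad
\|\mathbf g_t\|\le G,
\tag{6}
$$

with the understanding that $\Lambda$ also bounds the approximation gap on $\mathcal W$. Their proof invokes this last property explicitly. Their footnote 5 supplies it by bounding $\hat\ell$ on all of $\mathcal W$, which gives $\Delta\le\Lambda$ because $r_t\ge0$. We use the same hypothesis here, with (6) required almost surely for $t\le m$. Sec. 4 dispenses with the assumption on the gap.

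Fix $\delta\in(0,1)$, and set

$$
\epsilon\triangleq\sqrt{\frac{8\Lambda^2}{m}\ln\frac2\delta},
\qquad
\bar\eta\triangleq\frac1m\sum_{t=1}^m\eta_t,
\qquad
S(b)\triangleq\frac1m\sum_{t=1}^m\big(R(\mathbf w_t)-r_t(\mathbf w_t)+b(\sigma_t-\eta_t)\big).
$$

The whole probabilistic argument is the following lemma.

**Lemma 3** *Under (6), with probability at least $1-\delta$ we have $S(b)\le\epsilon$ for all $b\in[0,\Lambda]$ at once.*

*Proof:* Since $S$ is affine, it suffices to show that $P(S(b)>\epsilon)\le\delta/2$ for $b\in\{0,\Lambda\}$. Put

$$
\xi_t\triangleq r_t(\mathbf w_t)+b(1-\sigma_t)\in[0,2\Lambda].
$$

Let $\mathbb E_t$ denote expectation given the examples and coins of the rounds before $t$. These determine $\mathbf w_t$, so $\mu_t\triangleq\mathbb E_t\xi_t=R(\mathbf w_t)+b(1-\eta_t)$ and $mS(b)=\sum_t(\mu_t-\xi_t)$. This sum vanishes if $\Lambda=0$, so assume $\Lambda>0$.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have for every $s>0$

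$$
\mathbb E_t\,e^{s(\mu_t-\xi_t)}\le e^{s\mu_t}\big(1-s\mu_t+2s^2\Lambda^2\big)\le e^{2s^2\Lambda^2}.
$$

Applying this for $t=m,\dots,1$ gives $\mathbb E\,e^{smS(b)}\le e^{2ms^2\Lambda^2}$. By Markov's inequality with $s=\epsilon/(4\Lambda^2)$,

$$
P(S(b)>\epsilon)\le e^{2ms^2\Lambda^2-sm\epsilon}=e^{-m\epsilon^2/(8\Lambda^2)}=\delta/2 .
\qquad\square
$$

**Proposition 4** (Martins et al., 2009, Prop. 5) *Suppose that (6) holds, with $\Lambda$ bounding the approximation gap. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$
\mathbb E\,\ell(h_{\hat{\mathbf w}}(X);Y)\le\min_{\mathbf w\in\mathcal W}\Big(\frac1m\sum_{t=1}^mr_t(\mathbf w)+M(\mathbf w,m)\Big)+\sqrt{\frac{8\Lambda^2}{m}\ln\frac2\delta},
\tag{7}
$$

*where*

$$
M(\mathbf w,m)\triangleq\frac\lambda2\|\mathbf w\|^2+\frac{G^2(1+\ln m)}{2\lambda m}+\big(1+\|\mathbf w\|\sqrt{N_f}\big)\frac Lm\sum_{t=1}^m\eta_t .
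$$

*Proof:* Work on the event of Lemma 3. Take any $\mathbf w\in\mathcal W$ with $b\triangleq\Delta(\mathbf w)\le\Lambda$. By (1) and (4), $\hat\ell(\hat{\mathbf z}_t;\mathbf z_t,\mathbf w)\le r_t(\mathbf w)+b\sigma_t$. Lemma 2 therefore gives

$$
\frac1m\sum_{t=1}^m\big(r_t(\mathbf w_t)-b\sigma_t\big)\le J(\mathbf w)+\rho_m .
$$

Adding $S(b)+b\bar\eta$ to both sides turns the left side into $\frac1m\sum_tR(\mathbf w_t)$. By (3) and $S(b)\le\epsilon$,

$$
\mathbb E\,\ell(h_{\hat{\mathbf w}}(X);Y)\le J(\mathbf w)+\rho_m+\Delta(\mathbf w)\bar\eta+\epsilon .
\tag{8}
$$

By hypothesis, every $\mathbf w\in\mathcal W$ qualifies. Bounding $\Delta(\mathbf w)$ by Lemma 1 and minimizing over $\mathbf w$ gives (7). □

## 4. Bounding the Loss at the Iterates Only

The updates of Algorithm 1 do not depend on $m$. One may therefore read (6) as a condition on the online procedure: it holds in every round $t\ge1$, whatever coins and whatever examples (from a fixed set of probability one) are supplied. Under this reading, nothing has to be assumed at the other points of $\mathcal W$.

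**Proposition 5** *If (6) holds in every round of every run, then (7) holds with probability at least $1-\delta$, with no assumption on the approximation gap.*

*Proof:* Lemmas 1–3 make no assumption on the gap. So, on the event of Lemma 3, inequality (8) holds for each $\mathbf w\in\mathcal W$ with $\Delta(\mathbf w)\le\Lambda$. It remains to prove (8) for $\mathbf w\in\mathcal W$ with $\Delta(\mathbf w)>\Lambda$.

Consider an auxiliary run, with iterates $\mathbf u_1,\mathbf u_2,\dots$, in which all coins are $0$. In round $k$, supply the training example whose index $i_k\le m$ maximizes $r_i(\mathbf u_k)-r_i(\mathbf w)$. A maximum is at least an average, so

$$
J(\mathbf u_k)-J(\mathbf w)\le r_{i_k}(\mathbf u_k)+\frac\lambda2\|\mathbf u_k\|^2-r_{i_k}(\mathbf w)-\frac\lambda2\|\mathbf w\|^2 .
$$

Apply Lemma 2 to this run. Inference is exact, so the $k$-th summand on the right of (5) is at most $r_{i_k}(\mathbf w)$. Hence $\frac1T\sum_{k\le T}J(\mathbf u_k)\le J(\mathbf w)+\rho_T$ for every $T$. Since $\rho_T\to0$, we get $\liminf_kJ(\mathbf u_k)\le J(\mathbf w)$.

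Any of the $m$ training examples could have been supplied in round $k$. Thus (6) and $r_t\ge0$ give $\Delta(\mathbf u_k)\le\Lambda<\Delta(\mathbf w)$. For $k\ge2$ we have $\mathbf u_k\in\mathcal W$, so (8) holds at $\mathbf u_k$. Passing to the lower limit yields (8) at $\mathbf w$. □

Suppose instead that (6) is known only for all runs of length $m$, again with no assumption on the gap, and that $\mathbf 0\in\mathcal W$. Stopping the auxiliary run at $T=m$ then proves (7) with an additional term $\rho_m$. We do not know whether this term can be removed. The original argument does not apply to this variant, since it needs the bound on the gap.

## 5. Conclusions

The risk bound for learning with polyhedral outer approximations follows from a Lipschitz estimate, a telescoping sum and one lower-tail estimate. The coin flips need no separate analysis once they are counted as part of the loss. Since Lemma 3 uses their distribution only through $\mathbb E_t\sigma_t=\eta_t$, the same proof also covers a learner that chooses $\eta_t$ from the earlier rounds, for example according to how often the relaxation has been tight.

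## References

Cesa-Bianchi, N., Conconi, A., & Gentile, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*, *50*, 2050–2057.

Finley, T., & Joachims, T. (2008). Training structural SVMs when exact inference is intractable. *Int. Conf. Mach. Learn.*, 304–311.

Hazan, E., Agarwal, A., & Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, *69*, 169–192.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, *58*, 13–30.

Kulesza, A., & Pereira, F. (2007). Structured learning with approximate inference. *Neur. Inf. Proc. Sys. 20*, 785–792.

Martins, A. F. T., Smith, N. A., & Xing, E. P. (2009). Polyhedral outer approximations with application to natural language parsing. *Int. Conf. Mach. Learn.*

Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, *4*(1), Article 15.

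Meshi, O., Mahdavi, M., Weller, A., & Sontag, D. (2016). Train and test tightness of LP relaxations in structured prediction. *Int. Conf. Mach. Learn.* arXiv:1511.01419.

Orabona, F. (2019). *Online learning: A modern introduction using convex optimization*. arXiv:1912.13213, Sec. 3.1.2 of the revised version.

Ratliff, N., Bagnell, J., & Zinkevich, M. (2006). Subgradient methods for maximum margin structured learning. *Int. Conf. Mach. Learn. Workshop on Learning in Structured Output Spaces*.
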